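# Fat-Shattering and the Gapped Natarajan Dimension: One Logarithm Is Not Enough

Claude

*Autonomous unpublished manuscript*

We compare the fat-shattering dimension of a class of $\{0,\ldots,n\}$-valued functions with its gapped Natarajan dimension $D$, both taken with gap $k$, where $2\le k\le n/3$. We show that the former is always $O(D(\log n+\log^2k))$ and can be $\Omega(D(\log n+\log^{1.1}k))$. Thus the single-logarithm comparison known from multiclass learning is tight when $\log k=O(\sqrt{\log n})$, but false when $k$ is a fixed fraction of $n$. For functions with $\beta$-bit values, at tolerance $1/4$ and a fixed error rate, the best learning algorithm needs $\Theta(D\beta)$ exact examples in the worst case, whereas approximation from interpolated examples can need $\Omega(D\beta^{1.1})$. The main step is a scheme that gives each of $d$ parties only $O(d^{10/11})$ bits, from which every two parties obtain additive shares of the product of their input bits. The exact exponent of $\log k$ remains open.

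## 1. Introduction

Suppose that a learner is shown the values of an unknown function at random points, and returns any member of a given class that is close to those values. Anthony and Bartlett [5] proved that, for a class of $[0,1]$-valued functions, all such learners succeed at all tolerances exactly when the class has finite fat-shattering function. They also recalled from [8] why a specially designed learner may succeed more easily: the low-order digits of one value can identify the target. We ask how much can be concealed in those digits when there are only finitely many of them.

The question becomes precise on comparing two kinds of shattering. For fat-shattering, the value at each point has only to fall on a prescribed side of a gap. For the *gapped Natarajan dimension*, it must equal one of two prescribed numbers, one on each side. The second notion is convenient for lower bounds, because the digits then carry no additional information. It is used in this way in [5], and versions of it are used by Simon [17] and by Jia, Polyanskiy and Rakhlin [13]. Anthony and Bartlett [5, Lemma 4.3] showed that, for functions with values in $\{0,\ldots,n\}$, the fat-shattering dimension $d\ge2$ and the gapped Natarajan dimension $D$ satisfy

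$$d<3D\log^2(2dn^2). \tag{1.1}$$

When no gap is imposed, Ben-David, Cesa-Bianchi, Haussler and Long [9] showed that all dimensions of this type agree to within a factor $O(\log n)$. That factor is attained by writing the name of each function into its values. Since a value has only about $\log n$ bits, one might expect a single logarithm to suffice in (1.1) as well. We prove that it does for gaps up to $2^{O(\sqrt{\log n})}$, including the gap $2$ used in [5, Theorem 4.5]. We also prove that it does not for large gaps. A class can fat-shatter $\Omega(\log^{1.1}n)$ points without shattering even two points in the gapped Natarajan sense.

We know of no earlier superlogarithmic separation of these dimensions. Nearly squared logarithms are known to be necessary in related counting problems, namely disambiguating partial concept classes [3] and covering real-valued classes [1]. Those results do not produce a large shattered set. Separations between interpolating learners and general learners, for values of unlimited precision, appear in [6, 12].

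Section 2 contains the definitions and statements. The upper bound is proved in Section 3 and the lower bound in Section 4. Section 5 derives the consequences for learning.

## 2. Definitions and the main result

We write $[n]=\{0,1,\ldots,n\}$, and take logarithms to base 2. Two subsets $A^0,A^1$ of $[n]$ form a *$k$-gapped pair* if $|a-a'|\ge k$ for all $a\in A^0$ and $a'\in A^1$.

**Definition.** Let $\mathscr F$ be a class of functions from $X$ to $[n]$. It *shatters* $(x_1,\ldots,x_d)\in X^d$ with the $k$-gapped pairs $(A_i^0,A_i^1)$ if, for each $b\in\{0,1\}^d$, some $f_b\in\mathscr F$ has $f_b(x_i)\in A_i^{b_i}$ for all $i$. The supremum of the lengths of shattered sequences is denoted by

- $\mathrm{gnat}_k(\mathscr F)$, if the sets must be singletons;
- $\mathrm{fat}_k(\mathscr F)$, if each pair must have the form $(\{0,\ldots,r\},\{r+k,\ldots,n\})$;
- $\mathrm g_k(\mathscr F)$, if all $k$-gapped pairs are allowed.

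Clearly $\mathrm{gnat}_k\le\mathrm{fat}_k\le\mathrm g_k$. More generally, every dimension defined by a $k$-gapped distinguisher in the sense of [5] lies between $\mathrm{gnat}_k$ and $\mathrm g_k$. We can now state the main result.

**Theorem 2.1.** *There are absolute constants $c,C>0$ such that the following hold for all integers $k\ge2$, $n\ge3k$ and $D\ge1$.*

(1) *Every class $\mathscr F$ of $[n]$-valued functions with $\mathrm{gnat}_k(\mathscr F)\le D$ satisfies*
$$\mathrm g_k(\mathscr F)\le CD\left(\log n+\log^2k\right).$$

(2) *Some finite class $\mathscr F$ of $[n]$-valued functions with $\mathrm{gnat}_k(\mathscr F)\le D$ satisfies*
$$\mathrm{fat}_k(\mathscr F)\ge cD\left(\log n+\log^{1.1}k\right).$$

To describe the consequences for learning, let $\beta\ge3$ be an integer. Call $\mathscr H$ a *$(\beta,D)$-class* if its functions take values in $\{j2^{-\beta}:0\le j<2^\beta\}$ and $\mathrm{gnat}_k(2^\beta\mathscr H)\le D$ for $k=2^{\beta-2}$. In other words, the values have $\beta$ bits, and the Natarajan dimension with gap $1/4$ is at most $D$.

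A *prediction rule* receives $m$ independent points from a distribution $P$, labelled by a target $t\in\mathscr H$. It then predicts $t(x)$ at a further independent point $x$, possibly using randomization. We say that it *succeeds* if, for every $t$ and $P$, the prediction is wrong by at least $1/4$ with probability at most $1/8$. We make the usual measurability assumptions.

Following [5], let $m_0(\eta,\gamma,\epsilon,\delta)$ be the least sample length from which on the following holds for every $t\in\mathscr H$ and every $P$. With probability at least $1-\delta$, each $h\in\mathscr H$ with $|h-t|<\eta$ on the sample has $P(|h-t|\ge\eta+\gamma)<\epsilon$.

**Theorem 2.2.** *There are absolute constants $c,C>0$ such that the following hold for all $D\ge1$ and all $\beta$ larger than an absolute constant.*

(1) *Every $(\beta,D)$-class has a prediction rule that succeeds with at most $CD\beta$ examples. For some $(\beta,D)$-class, no rule succeeds with fewer than $cD\beta$.*

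(2) *For some $(\beta,D)$-class, and all $0<\epsilon\le1/4$ and $0<\delta<1/2$,*
$$m_0(1/4,1/4,\epsilon,\delta)\ge cD\beta^{1.1}/\epsilon .$$
*For the same class, if an adversary may change each training label by less than $1/4$, no prediction rule succeeds with fewer than $cD\beta^{1.1}$ examples.*

Below, $H$ denotes the binary entropy function. We use the standard bound $\sum_{l\le\theta s}\binom sl\le2^{sH(\theta)}$ for $\theta\le1/2$. We also use $\binom s{\theta s}\ge2^{sH(\theta)}/(s+1)$ when $\theta s$ is an integer.

## 3. The upper bound

The proof counts shattered configurations, as in [2]. The advantage of splitting a class many ways at a point where its values are widely spread was exploited by Rudelson and Vershynin [16]. Here we use it to reduce the number of relevant labels from $n+1$ to $O(k^2)$.

Let $\mathscr G$ be a class of $[n]$-valued functions on a finite set $S$. A *box* consists of a subset of $S$ together with, for each of its points, an unordered pair of labels differing by at least $k$. The class *fills* the box if every choice of one label from each pair is the restriction of a member of $\mathscr G$. Let $B(\mathscr G)$ be the number of filled boxes. Every nonempty class fills the empty box, and $B(\emptyset)=0$.

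Suppose that $\mathrm{gnat}_k(\mathscr G)\le D\le d$, that $|S|\le d$, and that at most $M$ labels occur at each point. Then

$$B(\mathscr G)\le\sum_{l=0}^D\binom dlM^{2l}\le\left(\frac{edM^2}{D}\right)^D. \tag{3.1}$$

**Lemma 3.1.** *Fix $i\in S$, and let $\mathscr G_a=\{f\in\mathscr G:f(i)=a\}$. If any two members of $L\subseteq[n]$ differ by at least $k$, then*
$$B(\mathscr G)\ge\sum_{a\in L}B(\mathscr G_a).$$

**Proof.** No box filled by a class $\mathscr G_a$ involves the point $i$. Suppose that a box is filled by exactly $l\ge1$ of the classes $\mathscr G_a$ with $a\in L$. Then $\mathscr G$ fills that box. It also fills the $\binom l2$ boxes obtained by adjoining $i$ with two of the corresponding labels. Different boxes give rise to different boxes in this way, and $1+\binom l2\ge l$. □

**Proof of Theorem 2.1(1).** Suppose that $(x_1,\ldots,x_d)$ is shattered with some $k$-gapped pairs. Regard the witnesses $f_b$ as functions on $S=\{1,\ldots,d\}$, and let $\mathscr F_0$ be the class of these $2^d$ functions. We call $b_i$ the *bit* of $f_b$ at $i$. We may assume that $d\ge4D$. Put $\rho=d/D$.

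If $B(\mathscr F_0)\ge2^{d/32}$, then (3.1) gives $\rho\le32\log(e\rho(n+1)^2)$, so $\rho=O(\log n)$. We therefore assume that $B(\mathscr F_0)<2^{d/32}$, and show that $\rho=O(\log^2k)$.

Choose a nonempty $\mathscr F_1\subseteq\mathscr F_0$ minimizing $B(\mathscr F_1)/\sqrt{|\mathscr F_1|}$. Comparison with $\mathscr F_0$, together with $B(\mathscr F_1)\ge1$, gives
$$|\mathscr F_1|\ge 2^d/B(\mathscr F_0)^2\ge2^{15d/16}.$$
Let $\pi_i(a)$ be the proportion of $\mathscr F_1$ taking the value $a$ at $i$. By minimality, these functions fill at least $\sqrt{\pi_i(a)}\,B(\mathscr F_1)$ boxes. Applying Lemma 3.1 to each residue class modulo $k$, we obtain

$$\sum_{a\in[n]}\sqrt{\pi_i(a)}\le k. \tag{3.2}$$

Put $M=(100k)^2$, and call $a$ *rare at $i$* if $\pi_i(a)<1/M$. At most $M$ labels at $i$ are not rare. By (3.2), the rare labels have total proportion at most $k/\sqrt M=1/100$. Markov's inequality shows that at least half of $\mathscr F_1$ takes rare values at no more than $d/50$ points.

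Classify these functions by the set $E$ of such points and by their bits on $E$. There are at most
$$2^{(H(1/50)+1/50)d}\le2^{3d/16}$$
possibilities. Take the most common one, and restrict the corresponding functions to $S\setminus E$. This gives a class $\mathscr F_2$ of size at least $2^{3d/4-1}$. Its members have distinct bit vectors, and at most $M$ labels occur at each point.

We claim that, for each integer $j\ge0$,
$$\mathscr G\subseteq\mathscr F_2,\quad|\mathscr G|\ge2^{d/2}(10M)^j\quad\Longrightarrow\quad B(\mathscr G)\ge2^j.$$
This is clear for $j=0$. For $j\ge1$, the bit vector of a uniformly random member of $\mathscr G$ has entropy at least $d/2$. Hence its bit at some point $i$ has entropy at least $1/2$. Since $H(1/10)<1/2$, both values of this bit have probability at least $1/10$. Choose the most common label at $i$ for each value of the bit. These two labels differ by at least $k$, and each is taken by at least $|\mathscr G|/(10M)$ functions. The claim follows by induction and Lemma 3.1.

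Applying the claim and (3.1) to $\mathscr F_2$ yields
$$\left\lfloor\frac{d/4-1}{\log(10M)}\right\rfloor\le D\log(e\rho M^2).$$
Thus $\rho\le C_1(\log k)(\log\rho+\log k)$ for an absolute constant $C_1$. Since $\log\rho\le2\sqrt\rho$, it follows that $\rho=O(\log^2k)$. □

## 4. The lower bound

We shall let the leading bits of the values be arbitrary, and use the remaining digits to prevent any box on two points from being filled. The obstruction is a parity condition: the digits at two points determine additive shares of the product of the two leading bits. This is the correlation studied by Popescu and Rohrlich [14]. The next proof is the usual argument that no local deterministic rule can produce it.

**Lemma 4.1.** *Let $\Omega$ be a finite set and $\mathbb F$ a field of characteristic 2. For $1\le i\le d$, let $b_i:\Omega\to\{0,1\}$ and $c_i:\Omega\to[k-1]$ be maps such that $(b_1,\ldots,b_d)$ maps onto $\{0,1\}^d$. Suppose that, for all $i\ne j$, there are functions $\phi_{ij},\psi_{ij}:[k-1]\to\mathbb F$ with*

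$$b_i(\omega)b_j(\omega)=\phi_{ij}(c_i(\omega))+\psi_{ij}(c_j(\omega))\qquad(\omega\in\Omega). \tag{4.1}$$

*For an integer $L\ge2k-1$, let $\mathscr F$ consist of the functions $f_\omega(i)=c_i(\omega)+Lb_i(\omega)$. Then $\mathrm{fat}_k(\mathscr F)\ge d$ and $\mathrm{gnat}_k(\mathscr F)\le1$.*

**Proof.** Values with bit 0 are at most $k-1$, and values with bit 1 are at least $2k-1$. This gives the first inequality.

Suppose that $(i,j)$ is shattered with singletons. Then $i\ne j$. Two values with the same bit differ by less than $k$, so at each point the two chosen labels have different bits. There are therefore four elements $\omega_{\sigma\tau}$, for $\sigma,\tau\in\{0,1\}$, at which $b_i=\sigma$ and $b_j=\tau$, while $c_i$ depends only on $\sigma$ and $c_j$ depends only on $\tau$. Add (4.1) over these four elements. The left side gives 1. On the right each term occurs twice, giving 0, a contradiction. □

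It is easy to satisfy (4.1) when each $c_i$ has $d$ bits. The following theorem shows that polynomially fewer suffice.

**Theorem 4.2.** *There is an absolute constant $K$ with the following property. For every $d\ge1$ there are a finite field $\mathbb F$ of characteristic 2, an integer $w\le Kd^{10/11}$, and maps*
$$c_i:\{0,1\}^d\to\{0,1\}^w,\qquad\phi_{ij},\psi_{ij}:\{0,1\}^w\to\mathbb F,$$
*such that, for all $b\in\{0,1\}^d$ and all $1\le i,j\le d$,*
$$b_ib_j=\phi_{ij}(c_i(b))+\psi_{ij}(c_j(b)).$$

The idea is to write $b_j$, in many ways, as a sum of values of a polynomial. The string $c_i$ contains most of the terms of one such sum. The missing terms, multiplied by $b_i$, are supplied through $c_j$. A single correction can serve many indices $i$, because each can cancel the part meant for the others.

Several ingredients have precedents. Low-degree polynomials are used to shorten simultaneous messages by Babai, Gál, Kimmel and Lokam [7]. Cancelling known terms from a common message is central to the work of Pudlák, Rödl and Sgall [15], and Birk and Kol [10] use erasure codes for this purpose. Alon, Moitra and Sudakov [4] use concentration of distances to obtain polynomial savings in a related communication problem.

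**Proof.** It suffices to treat $d=2^{50r}$ for all sufficiently large integers $r$. Other values follow on padding $b$ with zeros and increasing $K$. We shall need the numerical estimates

$$50.19<60H\!\left(\tfrac{16}{60}\right)<50.2,\qquad60H\!\left(\tfrac{13}{60}\right)<45.25,\qquad16H\!\left(\tfrac3{16}\right)<11.14. \tag{4.2}$$

*The polynomial.* Let $Z=\{0,1\}^{60r}$, with Hamming distance $\Delta$. By (4.2), for large $r$ we can choose distinct sets $J_1,\ldots,J_d\subseteq\{1,\ldots,60r\}$, each of size $16r$. For $b\in\{0,1\}^d$, define over $\mathbb F_2$
$$P_b(z)=\sum_{j=1}^db_j\prod_{l\in J_j}z_l .$$
A *$j$-cube* is a subset of $Z$ obtained by fixing all coordinates outside $J_j$. There are $2^{44r}$ of them, and they partition $Z$. For every $j$-cube $Q$ we have Reed's decoding identity

$$\sum_{z\in Q}P_b(z)=b_j. \tag{4.3}$$

Indeed, the monomial indexed by $J_j$ equals 1 at exactly one point of $Q$. Every other monomial omits a variable of $J_j$, so its sum over $Q$ is even.

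*The locations.* We next choose points $x_1,\ldots,x_d\in Z$, independently of $b$. For $z\in Z$ and $1\le j\le d$, put
$$N(z)=\{i:\Delta(x_i,z)\le16r\},$$
$$U(j,z)=\{i:x_i\text{ and }z\text{ lie in the same }j\text{-cube, and }\Delta(x_i,z)>13r\}.$$
If the $x_i$ are independent and uniform, then (4.2) gives
$$\mathbb E|N(z)|=2^{-10r}\sum_{l\le16r}\binom{60r}l\le2^{40.2r},$$
$$\mathbb E|U(j,z)|=2^{-10r}\sum_{l<3r}\binom{16r}l\le2^{1.14r}.$$
By Chernoff's bound, a sum of independent indicators with mean at most $\mu$ exceeds $2\mu$ with probability at most $e^{-\mu/3}$. There are only $2^{O(r)}$ sets to consider. So, for large $r$, we can fix the points in such a way that

$$|N(z)|\le2^{40.2r+1},\qquad|U(j,z)|\le T:=\lceil2^{1.14r+1}\rceil\qquad\text{for all }j,z. \tag{4.4}$$

*The corrections.* Let $\mathbb F=\{\alpha_1,\ldots,\alpha_d\}$ be the field with $d$ elements. Given $b$, let $g_{j,z}$ be the unique univariate polynomial over $\mathbb F$, of degree less than $|U(j,z)|$, such that
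$$g_{j,z}(\alpha_i)=b_i\qquad(i\in U(j,z)).$$
We take $g_{j,z}=0$ if $U(j,z)$ is empty. For each $j$-cube $Q$, put
$$G_{j,Q}=\sum_{z\in Q}P_b(z)\,g_{j,z}.$$
This polynomial has degree less than $T$.

*The strings.* The string $c_i(b)$ lists, in a fixed order,

(a) the values $P_b(z)$ for which $\Delta(x_i,z)\le13r$;

(b) the bits $b_l$ for $l\in N(x_i)$;

(c) the coefficients of $G_{i,Q}$, for every $i$-cube $Q$.

By (4.2) and (4.4), its length is at most
$$2^{45.25r}+2^{40.2r+1}+2^{44r}\cdot T\cdot50r .$$
For large $r$ this is at most $2^{45.3r}$, which is less than $d^{10/11}$.

*The identity.* Fix $i$ and $j$, and let $Q$ be the $j$-cube containing $x_i$. This cube does not depend on $b$. Hence $G_{j,Q}(\alpha_i)$ is a function of $c_j(b)$, by (c), and we take it to be $\psi_{ij}(c_j(b))$. By (4.3),

$$b_ib_j-G_{j,Q}(\alpha_i)=\sum_{z\in Q}P_b(z)\bigl(b_i-g_{j,z}(\alpha_i)\bigr). \tag{4.5}$$

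We check that $c_i(b)$ determines every term on the right.

If $\Delta(x_i,z)>13r$, then $i\in U(j,z)$. Thus $g_{j,z}(\alpha_i)=b_i$, and the term is zero.

If $\Delta(x_i,z)\le13r$, then $P_b(z)$ is listed in (a). Since $Q$ has diameter $16r$, we have $U(j,z)\cup\{i\}\subseteq N(x_i)$. So (b) determines both $b_i$ and $g_{j,z}$.

The right side of (4.5) is therefore a function of $c_i(b)$, which we take to be $\phi_{ij}(c_i(b))$. On strings that do not occur, both maps may be defined arbitrarily. □

We also need a simple product construction. Given $\mathscr F$, let $\mathscr F^{(D)}$ consist of all functions on $D$ disjoint copies of its domain whose restriction to each copy lies in $\mathscr F$. Then

$$\mathrm{gnat}_k(\mathscr F^{(D)})\le D\,\mathrm{gnat}_k(\mathscr F),\qquad\mathrm{fat}_k(\mathscr F^{(D)})\ge D\,\mathrm{fat}_k(\mathscr F). \tag{4.6}$$

The first inequality follows by restricting a shattered sequence to each copy, and the second by concatenating shattered sequences.

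**Proof of Theorem 2.1(2).** By (4.6), we may take $D=1$. It is enough to attain each of the two terms separately.

For the first term, let $d=\lfloor\log(n/3)\rfloor$, which is at least $\frac14\log n$. Write $\langle b\rangle$ for the integer with binary expansion $b\in\{0,1\}^d$, and put
$$f_b(i)=\langle b\rangle+(2^d-1+k)\,b_i\qquad(1\le i\le d).$$
These functions take values in $[n]$ and fat-shatter $d$ points with gap $k$. Any single value determines $b$, so two points cannot be shattered with singletons. This is the familiar encoding example; compare [8].

For the second term, let $d=\lfloor(K^{-1}\log k)^{11/10}\rfloor$. If $d=0$, then $k$ is bounded by an absolute constant and the first example suffices. Otherwise Theorem 4.2 supplies strings of length $w\le\log k$, which we read as members of $[k-1]$. Apply Lemma 4.1 with $\Omega=\{0,1\}^d$ and $L=2k-1$. The resulting class takes values in $[3k-2]\subseteq[n]$, has $\mathrm{gnat}_k\le1$, and has $\mathrm{fat}_k\ge d=\Omega(\log^{1.1}k)$. □

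## 5. Discussion

We now return to learning. The prediction rule below halves a count of shattered configurations at each mistake, an idea used for partial concept classes in [3]. The distribution used for part (2) is that of Ehrenfeucht, Haussler, Kearns and Valiant [11].

**Proof of Theorem 2.2.** Multiply all values by $2^\beta$ and put $k=2^{\beta-2}$. The labels then lie in $[4k-1]$, and a mistake is an error of at least $k$.

*The upper bound in (1).* Given $m$ examples and a test point, choose $j$ uniformly from $\{1,\ldots,m+1\}$. Insert the test point into the sample at position $j$. The resulting sequence $\mathbf z$ has distribution $P^{m+1}$ and is independent of $j$. Let $\mathscr G$ be the set of restrictions of the class to $\mathbf z$ that agree with the target at the first $j-1$ positions. Split $\mathscr G$ according to the value at position $j$, and predict the least label $a$ maximizing $B(\mathscr G_a)$.

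Fix $\mathbf z$ and let $j$ increase. The count $B(\mathscr G)$ never increases, and it remains at least 1. If the prediction $a$ differs from the true label $a'$ by at least $k$, then Lemma 3.1 gives
$$B(\mathscr G)\ge B(\mathscr G_a)+B(\mathscr G_{a'})\ge2B(\mathscr G_{a'}).$$
So each mistake at least halves the count. By (3.1), for $m+1\ge D$ the probability of a mistake is at most
$$\frac D{m+1}\log\frac{e(m+1)4^\beta}D .$$
This is at most $1/8$ when $m+1=CD\beta$ and $C$ is a large enough integer.

*The lower bound in (1).* Let $d=\beta-2$. Let $\Omega$ consist of all systems of bits $b_i$ and $\theta_{ij}$, for distinct $i,j\in\{1,\ldots,d\}$, satisfying
$$\theta_{ij}+\theta_{ji}=b_ib_j\pmod2.$$
Put $c_i=(\theta_{ij})_{j\ne i}$, read as a member of $[k-1]$. Lemma 4.1 with $L=3k$, followed by (4.6), gives a $(\beta,D)$-class on $Dd$ points.

Choose the target uniformly, and let $P$ be uniform. Flipping $b_j$ and replacing each $\theta_{ji}$ by $\theta_{ji}+b_i$ is a bijection of $\Omega$ that changes the value only at $j$. Hence the bit at an unseen point is uniform given the sample. No prediction is at distance less than $k$ from both $[0,k-1]$ and $[3k,4k-1]$. The probability of a mistake, averaged over targets, is therefore at least

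$$\frac12\left(1-\frac m{Dd}\right). \tag{5.1}$$

This exceeds $1/8$ when $m<3Dd/4$.

*Part (2).* Take $d=\lfloor((\beta-2)/K)^{11/10}\rfloor$, which is at least 5 for large $\beta$. Apply Theorem 4.2, Lemma 4.1 with $L=3k$, and (4.6). We obtain a $(\beta,D)$-class on $N=Dd$ points in which all $2^N$ bit vectors occur. On the original scale, values with equal bits differ by less than $1/4$, and values with different bits differ by more than $1/2$.

Let the target have all bits zero. Give one point probability $1-4\epsilon$, and spread the remaining probability evenly over the other $N-1$ points. Take $m=\lfloor(N-1)/(16\epsilon)\rfloor$. By Markov's inequality, with probability at least $1/2$ the sample misses at least half of these $N-1$ points. The function whose bits are 1 exactly on those missed points differs from the target by less than $1/4$ on the sample. Yet it differs by more than $1/2$ on a set of probability at least $2\epsilon$. Thus
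$$m_0(1/4,1/4,\epsilon,\delta)\ge\frac{N-1}{16\epsilon}.$$

Finally, the adversary may replace each label by $0$ or $3/4$, according to its bit. For a uniform target and uniform $P$, the bit at an unseen point is then independent of the training data. So (5.1) holds with the present value of $d$. □

Parts (1) and (2) show that, for a fixed gapped Natarajan dimension, precision affects the two kinds of learner differently. The worst-case cost for the best learner with exact data is linear in the number of bits. The worst-case cost of approximate interpolation, or of tolerating malicious noise, is larger by a power of that number.

We have not determined this power. By Theorem 2.1, the largest ratio $\mathrm{fat}_k/\mathrm{gnat}_k$ is $\Theta(\log n)$ when $\log k=O(\sqrt{\log n})$. For $n=3k$, we know only that it lies between constant multiples of $\log^{1.1}n$ and $\log^2n$. Lemma 4.1 and Theorem 2.1(1) also show that any scheme as in Theorem 4.2 needs $w=\Omega(\sqrt d)$. A scheme attaining that bound would prove that the squared logarithm in (1.1) is necessary.
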